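# Steered SGD: The Optimal Complexity of Choosing, Ordering and Weighting Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction speeds up nonconvex training, but it stores vectors as large as the model. Forward passes need little memory, which suggests using them to accelerate SGD instead. We determine how fast SGD can become when it keeps no buffer and is steered by unlimited forward passes. Each step may choose any $b$ samples and any signed weights of total magnitude at most $1/L$, with complete knowledge of the objective. Consider $n$ $L$-smooth losses in dimension $d$, with gradient variance $\sigma^2$ and initial gap $\Delta$. Put $k=\min\{n,d\}$ and $S=\max\{1,\sigma/\epsilon\}$. For $b<k/2$, the optimal number of gradient evaluations needed to reach an $\epsilon$-stationary point is
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\min\Big\{S^2,\ \sqrt{k}\,S,\ k+\frac{kS}{b}\Big\}\Big).$$
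The lower bound holds on a single instance for all choices of batches and weights. In high dimension, the first two terms are attained by SGD and random reshuffling, so no data selection, ordering or step-size rule in this class improves on them when $b\le\sqrt n$. The third term is attained by a new method, In-place Variance Reduction (IVR). It has the memory footprint of SGD and improves the leading term of the reshuffling bound by a factor of $b/\sqrt n$.

## 1 Introduction

On a smooth nonconvex finite sum, stochastic gradient descent (SGD) reduces the squared gradient norm at the rate $O(T^{-1/2})$ in $T$ iterations (Ghadimi & Lan, 2013). Variance-reduced methods such as SVRG reach $O(1/T)$ (Johnson & Zhang, 2013; Reddi et al., 2016), but they store a snapshot or a gradient estimate. SGD needs no such buffer, because its update can be written into the weights during the backward pass (Lv et al., 2024).

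Zeroth-order (ZO) information is cheap in memory (Malladi et al., 2023). Chen & Ma (2025) use it in VAMO, which builds the SVRG correction from forward passes. Their goal is a dimension-free rate faster than that of SGD, at a memory cost close to that of SGD. Their guarantee is $O(1/T+1/b)$ for batch size $b$. The second term does not decay, and constant-step mini-batch SGD satisfies a bound of the same order. The underlying question therefore remains: how much can forward passes accelerate a method that has only the memory of SGD?

In this work, we answer this question for *steered SGD*. In this class, arbitrary side information chooses the samples in each mini-batch and the weights of their gradients. Our main result, Theorem 2, gives its complexity up to universal constants. It shows that $T^{-2/3}$ is the best possible rate, and that side information improves the worst case only when $d$ is smaller than both $n$ and $\sigma^2/\epsilon^2$. It also reveals a regime, $b>\sqrt n$, in which a new algorithm improves on the known bounds (Theorem 1). That algorithm takes a mini-batch step first and then applies the SVRG correction directly to the weights. Finally, we show that bounded corrections along $o(d)$ random directions, such as those of VAMO, do not escape the lower bound (Corollary 1).

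## 2 Related Work

**First-order optimization.** SPIDER attains the optimal finite-sum complexity when memory is unrestricted (Fang et al., 2018). Peng et al. (2026) proved the matching lower bound for individually smooth losses. Such oracle lower bounds work by hiding information from the algorithm (Carmon et al., 2020; Arjevani et al., 2023), so they do not apply to a method that knows the objective. Drori & Shamir (2020) prove an $\Omega(\epsilon^{-4})$ bound for SGD with adaptive step sizes. Their noise is drawn afresh at each step, and the method cannot choose or revisit samples.

**Data ordering and selection.** Random reshuffling (RR) improves on SGD at high accuracy (Mishchenko et al., 2020). Gradient information has been used to order data (Lu et al., 2022), to select weighted subsets (Mirzasoleiman et al., 2020; Cosentino et al., 2020), and to let an omniscient teacher pick examples (Liu et al., 2017). The closest lower bounds concern convex or strongly convex objectives and permutations with a constant step size (Safran & Shamir, 2020; Rajput et al., 2022; Cha et al., 2023). To our knowledge, ours is the first tight bound that allows arbitrary selection, repetition and signed adaptive weights.

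**Techniques.** The reduction to $O(d)$ samples by Carathéodory's theorem follows Cosentino et al. (2020). The analysis of IVR uses a second-moment argument from algorithmic stability (Feldman & Vondrák, 2018; Bousquet et al., 2020). Theorem 3 uses the zero-chain idea of Carmon et al. (2020). Our second hard instance exploits the drift of finite SGD steps toward low gradient noise, an effect described by Smith et al. (2021).

Table 1 summarizes the comparison.

**Table 1.** Gradient evaluations needed to find an $\epsilon$-stationary point. Here $K=L\Delta/\epsilon^2$, $S=\max\{1,\sigma/\epsilon\}$ and $k=\min\{n,d\}$.

| Method | Model-sized buffer | Complexity |
|---|---|---|
| SPIDER | yes | $O(n+\sqrt n\,K)$ |
| SGD | no | $O(KS^2)$ |
| RR | no | $O(K(n+\sqrt n\,S))$ |
| IVR (Theorem 1) | no | $O(K(n+nS/b))$ |
| Best steered SGD, $b<k/2$ (Theorem 2) | no | $\Theta(K\min\{S^2,\sqrt k\,S,k+kS/b\})$ |

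## 3 Preliminaries

We minimize $f(x)=\frac1n\sum_{i=1}^n f_i(x)$ over $\mathbb R^d$, $d\ge2$, starting from $x_0=0$.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Initial gap).** $f(0)-\inf f\le\Delta$.

An *instance* is a finite sum satisfying these assumptions.

### 3.2 Steered SGD

A *run* is any sequence of the form
$$x_{t+1}=x_t-\sum_{i\in I_t}\theta_{t,i}\nabla f_i(x_t),\qquad 1\le|I_t|\le b,\qquad \|\theta_t\|_1\le 1/L. \tag{1}$$
Its *cost* is $\sum_t|I_t|$. The weights $\theta_{t,i}$ may have either sign. We place no restriction on how $I_t$ and $\theta_t$ are found, so forward passes and all other side computations are free.

The class includes importance sampling, loss-based selection, coresets, curricula, learned orderings and line searches, with learning rates up to $1/L$. The parameter $b$ is the number of samples that fit in one backward pass. Accumulating gradients over several passes would require a buffer.

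### 3.3 Convergence Notion

A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. Let $N^*$ be the least $N$ such that every instance admits a run of cost at most $N$ containing an $\epsilon$-stationary iterate. A lower bound on $N^*$ applies to every sample path of every randomized or adaptive rule. For upper bounds we give explicit methods with $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2$, where $\bar x$ is a random iterate.

### 3.4 Notations

We write $K=L\Delta/\epsilon^2$, $S=\max\{1,\sigma/\epsilon\}$ and $k=\min\{n,d\}$. Throughout, $K$ is at least a sufficiently large universal constant. The letters $c,C$ denote positive universal constants that may change from line to line. Unmarked norms are Euclidean or operator norms, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. We write $f_I$ for the average loss over a batch $I$. Symbols introduced in an appendix are local to it.

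## 4 In-Place Variance Reduction (IVR)

### 4.1 From SVRG to IVR

SVRG moves along $\nabla f_I(x)+[\nabla f(\hat x)-\nabla f_I(\hat x)]$, where $\hat x$ is a stored snapshot. IVR applies the first term immediately. It then applies the bracket piece by piece during one pass over the data, using the current iterate in place of $\hat x$.

For the description, suppose that $r=\lfloor b/2\rfloor$ divides $n$. Appendix A removes this condition by padding.

> **Algorithm 1: IVR** $(R,\gamma,b)$
>
> 1. Arrange the samples in a table with $r$ rows and $m=n/r$ columns.
> 2. Repeat for $R$ rounds:
>    - Shift each row cyclically by an independent uniform amount. Call the resulting columns $I_0,\dots,I_{m-1}$.
>    - Set $x\leftarrow x-\gamma\nabla f_{I_0}(x)$.
>    - For $j=1,\dots,m-1$, set $x\leftarrow x-\frac{\gamma}{m}\big(\nabla f_{I_j}(x)-\nabla f_{I_0}(x)\big)$.
> 3. Return the starting point $\bar x$ of a uniformly random round.

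If all gradients were evaluated at the start of the round, the round would be an exact gradient step. The weights in each correction sum to zero. Thus the change in $\nabla f$ caused by the moving iterate cancels, and only a mini-batch fluctuation remains. The part of the gradient error due to noise is then of order $L\gamma\sigma/b$, compared with $L\gamma\sigma/\sqrt n$ for one pass of RR.

### 4.2 Convergence Analysis

**Theorem 1.** *Let $2\le b\le n$. With $\gamma=\frac cL\min\{1,b/S\}$ and $R=\lceil8\Delta/(\gamma\epsilon^2)\rceil$, IVR produces a run of the form (1) with $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2$. Its cost is $O\big(K(n+nS/b)\big)$.*

The proof is in Appendix A. The bound is independent of $d$ and has no error floor. When $b$ is proportional to $n$, the term $\sqrt n\,\sigma L\Delta/\epsilon^3$ in the RR bound becomes $\sigma L\Delta/\epsilon^3$.

### 4.3 Memory Efficiency of IVR

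Each correction is one backward pass through the signed loss $f_{I_j}-f_{I_0}$, which involves at most $b$ samples. Apart from the model, IVR stores only $r$ shifts and its loop counters. The output round can be drawn in advance, so no iterate has to be saved.

## 5 The Optimal Complexity of Steered SGD

### 5.1 Main Result

**Theorem 2.** *For $1\le b<k/2$,*
$$N^*=\Theta\Big(K\min\Big\{S^2,\ \sqrt k\,S,\ k+\frac{kS}{b}\Big\}\Big).$$
*For $b>k$, $N^*=\Theta(K\min\{S^2,k\})$. The implied constants are universal.*

The proof is in Appendices A–D. The theorem has three consequences for $b<k/2$.

- **The rate $O(1/T)$ is unattainable.** For fixed $n,d,b$ and $\sigma>0$, the complexity grows as $\epsilon^{-3}$. The optimal rate for the squared gradient norm is therefore $T^{-2/3}$.
- **Steering does not help in high dimension.** If $d\ge\min\{n,S^2\}$, one of SGD, RR and IVR is optimal. All three choose their batches without looking at the losses.
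- **In low dimension, steering replaces $n$ by $d$.** This is the full worst-case benefit of side information.

The lower bound comes from two constructions. In the first, the parameters describe many identical particles, and each must cross a sequence of barriers. A particle can cross a barrier only when one of its own samples is in the batch.

In the second, the noise is tangent to the boundaries of nested convex sets that the iterate must enter. A straight step along the noise leads away from these sets, so large steps lose progress. An additional oscillating term limits what small steps can gain.

### 5.2 Unbounded Weights and ZO Directions

In high dimension, the first construction needs no bound on the weights.

**Theorem 3.** *Let $d\ge K\min\{n,S^2\}$. If (1) is allowed arbitrary batch sizes and arbitrary real weights, then $N^*=\Theta(K\min\{n,S^2\})$.*

Thus even this larger class cannot beat the better of gradient descent and SGD. The lower bound of Theorem 2 also survives ZO corrections.

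**Corollary 1.** *Fix $n$, $b<n/2$, $L,\Delta,\sigma,\epsilon$ and $D>0$. Let $U$ be the span of $o(d)$ independent uniform directions in $\mathbb R^d$. Allow each step of (1) to add any vector $w_t\in U$ with $\|w_t\|\le D$. There are instances on which, with probability tending to one as $d\to\infty$, every such run needs cost*
$$\Omega\big(K\min\{S^2,\ \sqrt n\,S,\ n+nS/b\}\big)$$
*to reach an $\epsilon$-stationary point.*

The proofs are in Appendix D. Corollary 1 covers VAMO with a fixed number $q$ of directions per estimate, a fixed smoothing radius, step size at most $1/L$, and the mixing coefficient $\alpha=q/d$ analyzed by Chen & Ma. Over a fixed horizon, both the number of its directions and the size of its corrections are bounded independently of $d$.

## 6 Conclusion

We determined the worst-case value of choosing, ordering and weighting the samples of SGD. In high dimension, three methods that use no side information attain the optimum: SGD, RR and the new in-place method IVR.

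Our results are worst-case statements and do not exclude gains on structured problems. They do not cover momentum or iterate averaging, both of which use a buffer, or coordinatewise transformations of the gradient. We leave open the range $k/2\le b\le k$, and whether the two $\epsilon^{-3}$ terms remain necessary with unbounded weights.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- J. Chen, Z. Ma. VAMO: Efficient zeroth-order variance reduction for SGD with faster convergence. arXiv:2505.13954, 2025.
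- F. Cosentino, H. Oberhauser, A. Abate. Carathéodory sampling for stochastic gradient descent. arXiv preprint, 2020.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
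- K. Lv et al. Full parameter fine-tuning for large language models with limited resources. *ACL*, 2024.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- B. Mirzasoleiman, J. Bilmes, J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.
- S. Reddi, A. Hefny, S. Sra, B. Póczos, A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.
- I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
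- S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

## A Proof of the Upper Bounds

### A.1 The Error of One Round

**Lemma 1.** *Let $g_1,\dots,g_{n'}$ be $\ell$-smooth, and let $\gamma\ell\le1/6$. Suppose that the vectors $\nabla g_i(x_0)$ have mean $\bar g$ and mean squared norm at most $\Gamma^2$. Write the end point of one round from $x_0$ as $x_0-\gamma(\bar g+e)$.*

*(a) For a uniformly reshuffled pass with single-sample steps of size $\gamma/n'$,*
$$\|e\|_{L^2}\le2\ell\gamma\big(\|\bar g\|+\Gamma/\sqrt{n'}\big).$$

*(b) For an IVR round with $r$ rows, where $r$ divides $n'$,*
$$\|e\|_{L^2}\le4\ell\gamma\big(\|\bar g\|+3\Gamma/r\big).$$

*Proof.* Let $\tilde x_t$ be the sequence obtained with the same batches and weights, but with every gradient evaluated at $x_0$. In both cases it ends at $x_0-\gamma\bar g$. Put
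$$E_t=\sum_i\theta_{t,i}\big(\nabla g_i(\tilde x_t)-\nabla g_i(x_0)\big),\qquad D=\max_t\|x_t-\tilde x_t\|.$$
The total absolute weight in a round is at most $3\gamma$. Hence $D\le3\gamma\ell D+\sum_t\|E_t\|$, and
$$\gamma\|e\|\le D\le2\sum_t\|E_t\|. \tag{2}$$

(a) A sum of $t$ draws without replacement has variance at most $t\Gamma^2$. Thus $\|\tilde x_t-x_0\|_{L^2}\le\gamma(\|\bar g\|+\Gamma/\sqrt{n'})$. Smoothness and (2) give the claim.

(b) We have $E_0=0$. Fix $1\le j<m$, and let $i(l,j)$ be the entry in row $l$ and column $j$. Then
$$\tilde x_j=x_0-\frac\gamma r\sum_{l=1}^rY_l,\qquad Y_l=\Big(1-\frac{j-1}m\Big)\nabla g_{i(l,0)}(x_0)+\frac1m\sum_{j'=1}^{j-1}\nabla g_{i(l,j')}(x_0).$$
The $Y_l$ are independent, and $\frac1r\sum_l\mathbb EY_l=\bar g$. Let $\Gamma_l^2$ be the mean squared gradient norm in row $l$. Convexity gives $\|Y_l-\mathbb EY_l\|_{L^2}\le\Gamma_l$, and we have $\frac1r\sum_l\Gamma_l^2\le\Gamma^2$.

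Next, $E_j=\frac{\gamma}{mr}\sum_l\psi_l(\tilde x_j)$, where
$$\psi_l(x)=\nabla(g_{i(l,j)}-g_{i(l,0)})(x)-\nabla(g_{i(l,j)}-g_{i(l,0)})(x_0).$$
The map $\psi_l$ depends only on the shift of row $l$. It is $2\ell$-Lipschitz, vanishes at $x_0$, and has mean zero at each fixed $x$.

Let $x^{(l)}$ be $\tilde x_j$ with $Y_l$ replaced by its mean. Define $x^{(l,l')}$ by replacing both $Y_l$ and $Y_{l'}$. Then
$$\Big\|\frac1r\sum_l\big(\psi_l(\tilde x_j)-\psi_l(x^{(l)})\big)\Big\|_{L^2}\le\frac{2\ell\gamma\Gamma}r .$$
For $l\ne l'$,
$$\mathbb E\langle\psi_l(x^{(l)}),\psi_{l'}(x^{(l')})\rangle=\mathbb E\big\langle\psi_l(x^{(l)})-\psi_l(x^{(l,l')}),\ \psi_{l'}(x^{(l')})-\psi_{l'}(x^{(l,l')})\big\rangle\le\Big(\frac{2\ell\gamma}r\Big)^2\Gamma_l\Gamma_{l'}.$$
The equality holds because each of the three additional terms vanishes on averaging over the shift of row $l$ or row $l'$. Finally,
$$\mathbb E\|\psi_l(x^{(l)})\|^2\le4\ell^2\gamma^2\big(\|\bar g\|^2+\Gamma^2/r\big).$$
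Together these bounds give $\|\frac1r\sum_l\psi_l(\tilde x_j)\|_{L^2}\le2\ell\gamma(\|\bar g\|+3\Gamma/r)$. Now apply (2). ∎

### A.2 Proof of Theorem 1 and the Upper Bounds in Theorem 2

At the start $x$ of each round, we form functions $g_j=n'p_jf_{i_j}$, $j\le n'$, with $0\le n'p_j\le3$. We use one of two constructions, taking $r=1$ for RR.

*Without side information.* Give each sample weight $1/n$. Add entries of weight zero until their total number $n'\le2n$ is divisible by $r$.

*With side information, when $d<n$.* Apply Carathéodory's theorem to the vectors $(\nabla f_i(x),\|\nabla f_i(x)\|^2)\in\mathbb R^{d+1}$. Their mean is a convex combination of at most $d+2$ of them. Split the weights into at most $2(d+2)$ pieces, each at most $1/(d+2)$. Pad with zero weights so that $n'\in[2(d+2),3(d+2)]$ is divisible by $r$.

In both cases Lemma 1 applies with $\ell=3L$, $\bar g=\nabla f(x)$ and $\Gamma^2=3(\sigma^2+\|\nabla f(x)\|^2)$. Let $\beta=\sqrt{n'}$ for RR and $\beta=b$ for IVR. Conditionally on $x$,
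$$\|e\|_{L^2}\le CL\gamma\big(\|\nabla f(x)\|+\sigma/\beta\big).$$
Take $\gamma=\frac cL\min\{1,\beta/S\}$ with $c$ small. Then every step satisfies (1), and $\mathbb E\|e\|^2\le\frac12\|\nabla f(x)\|^2+\epsilon^2/4$.

Since $\gamma\le1/L$, smoothness shows that the end point $x^+$ of the round satisfies
$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+\tfrac\gamma2\|e\|^2.$$
Summing over $R=\lceil8\Delta/(\gamma\epsilon^2)\rceil$ rounds gives
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{4\Delta}{\gamma R}+\frac{\epsilon^2}2\le\epsilon^2.$$
The cost is $O(Kn'(1+S/\beta))$. The first construction proves Theorem 1.

Choosing the construction with $n'=\Theta(k)$ gives costs $O(K(k+\sqrt kS))$ and, for $b\ge2$, $O(K(k+kS/b))$. For $b=1$, the first bound implies the second. Single-sample SGD with step size $c/(LS^2)$ achieves the same guarantee at cost $O(KS^2)$ (Ghadimi & Lan, 2013). Since
$$\min\{S^2,k+\sqrt kS\}\le2\min\{S^2,\sqrt kS\},$$
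the upper bound for $b<k/2$ follows.

For $b>k$, the full gradient is a convex combination of at most $\min\{n,d+1\}\le b$ component gradients. Gradient descent with step size $1/L$ is then a run of cost $O(kK)$. ∎

## B The First Hard Instance

Appendices B and C use normalized instances $h=\frac1n\sum_ih_i$. We rescale them in Appendix D.

**Proposition 1.** *Let $1\le r\le n$ and $H\ge1$ be integers. In each setting below there is a finite sum with $C$-smooth components, gap at most $CH$, and variance at most $2r$ (zero if $r=1$). Every run on it of cost less than $rH/2$, with any batch sizes, has $\|\nabla h\|\ge c$ at all iterates.*

*(a) The dimension is $2r$, and the weights satisfy $\|\theta_t\|_1\le1/2$.*

*(b) The dimension is $r(H+1)$, and the weights are arbitrary.*

### B.1 A Barrier in the Plane

Let $v(y)=\min\{|y|,(2-y)_+\}$. Let $\rho(y)=1/y$ on $(0,1]$ and $\rho(y)=(2-y)_+$ on $[1,\infty)$. Then $\rho$ is convex, $\rho(y)\ge2-y$, and $\rho'v=-\rho$ on $(0,2)$. Define
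$$\mathcal A=\{(a,y):y\le0\}\cup\{(a,y):y>0,\ a\le2\rho(y)\}.$$
Note that
$$(a,y)\in\mathcal A\ \text{ and }\ y\ge7/4\quad\Longrightarrow\quad a\le1/2. \tag{3}$$

**Lemma 2.** *Let $(a,y)\in\mathcal A$. The entire line $\{(a-\eta u,\ y+\eta w):\eta\in\mathbb R\}$ lies in $\mathcal A$ in either of the following cases:*

*(i) $u=a_+$ and $w=v(y)$;*

*(ii) $a\le5/4$, $\ 2/3\le u\le4/3$ and $|y|/2\le w\le1/3$.*

*Proof.* Let $(a',y')$ be a point of the line. We may assume $a'>0$ and $y'>0$, since all other points belong to $\mathcal A$.

(i) Here $a'>0$ forces $a>0$ and $\eta<1$. If $y\le0$, then $y'=(1-\eta)y\le0$, which we have excluded. Hence $0<y<2$, and convexity gives
$$2\rho(y')\ge2\rho(y)+2\eta\rho'(y)v(y)=2(1-\eta)\rho(y)\ge a'.$$

(ii) If $w=0$, then $y'=y=0$, which we have excluded. Otherwise
$$a'=a+\tfrac uw(y-y')\le\tfrac54+\tfrac83-2y'\le4-2y'\le2\rho(y').\qquad∎$$

### B.2 One Particle

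Let $e$ be the unit vector of the coordinate $a$, and let $\epsilon_0$ be a small constant. We construct a $C$-smooth function $G$ with $G(0)=0$ and $G-a\ge-CH$. We also construct sets $\Omega_1,\dots,\Omega_H$, with $0\in\Omega_1$, such that:

- **(P1)** If $p\in\Omega_m$, then $p-\eta\nabla G(p)\in\Omega_m$. This holds for $|\eta|\le1/2$ in setting (a) and for all $\eta$ in setting (b).
- **(P2)** $\Omega_m+\mathbb Re\subset\Omega_{m+1}$ for $m<H$.
- **(P3)** $\|\nabla G-e\|\ge\epsilon_0$ on $\Omega_H$.

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/64]$ and $0$ on $[1/16,\infty)$.

**Setting (a).** Let $V(y)=\operatorname{dist}(y,2\mathbb Z)$ for $y\le2H$, and $V(y)=0$ otherwise. Define
$$G(a,y)=\tfrac12a_+^2-\int_0^yV-\epsilon_0\sum_{m\in\mathbb Z,\ m<H}(y-2m)\,\varphi\big((a-1)^2+(y-2m)^2\big),$$
$$\Omega_{m+1}=\{(a,y):(a,y-2m)\in\mathcal A,\ y\le2m+2\},\qquad0\le m<H.$$
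The terms of the sum, which we call bumps, have disjoint supports. Smoothness, the lower bound on $G-a$, and (P2) follow directly.

For (P1), translate so that $m=0$. A step changes $y$ by at most $1/2$, which settles the case $y\le-1$. For $-1\le y\le2$ we have $V=v$. By (3), the point lies outside the bump centered at $(1,2)$. If it also lies outside the bump at $(1,0)$, Lemma 2(i) applies. Inside that bump,
$$\partial_aG=a+O(\epsilon_0),\qquad-\partial_yG=|y|+\epsilon_0\varphi+O(\epsilon_0y^2),$$
so Lemma 2(ii) applies. In both cases $|\partial_yG|\le2-y$, so the constraint $y\le2$ is preserved.

For (P3), first suppose that the point is within $1/8$ of some $(1,2m)$. Then $m<H$ by (3), and $-\partial_yG\ge\epsilon_0$. Otherwise $\|(a_+-1,V(y))\|\ge1/8$, and the bumps change the gradient by only $O(\epsilon_0)$.

**Setting (b).** Now $y\in\mathbb R^H$. Put $y_{H+1}=0$, and let
$$D=(a-1)^2+\sum_{m=1}^Hv(y_m)^2,\qquad\iota=1+\max\big(\{0\}\cup\{m:y_m>1\}\big).$$
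Define
$$G(a,y)=\tfrac12a_+^2-\sum_{m=1}^H\int_0^{y_m}v-\epsilon_0\,y_\iota\,\varphi(D),$$
$$\Omega_m=\{(a,y):(a,y_m)\in\mathcal A,\ y_l=0\text{ for }l>m\}.$$
On $\{D<1/4\}$, the index $\iota$ is locally constant and $|y_\iota|\le1/2$. There each $v(y_m)^2$ locally equals $y_m^2$ or $(2-y_m)_+^2$, and $\|\nabla D\|=2\sqrt D$. Hence the last term of $G$ is $O(\epsilon_0)$-smooth, and its value and gradient are $O(\epsilon_0)$, uniformly in $H$. The lower bound on $G-a$ and (P2) are again immediate.

Let $(a,y)\in\Omega_m$. If $D\ge1/16$, then $\partial_{y_l}G=0$ for $l>m$, and Lemma 2(i) gives (P1).

If $D<1/16$, then (3) forces $|y_m|<1/4$, so $\iota\le m$. Again $\partial_{y_l}G=0$ for $l>m$. Moreover,
$$\partial_aG=a+O(\epsilon_0),\qquad-\partial_{y_m}G=|y_m|+\epsilon_0\varphi(D)\mathbf 1_{\iota=m}+O(\epsilon_0|y_m|).$$
Lemma 2(ii) gives (P1).

For (P3), if $D\le1/64$, then $-\partial_{y_\iota}G\ge\epsilon_0$. Otherwise $\|\nabla G-e\|\ge1/8-O(\epsilon_0)$.

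### B.3 Proof of Proposition 1

Split $x$ into $r$ blocks, and let $p_j$ be $\sqrt r$ times block $j$. Write $a_j$ for the first coordinate of $p_j$. Divide the samples into $r$ groups of sizes $n_j\ge n/(2r)$. For $i$ in group $j$, set
$$h_i(x)=\frac1r\sum_{l=1}^rG(p_l)-\frac n{rn_j}a_j.$$
Each $h_i$ is $C$-smooth, and $h=\frac1r\sum_j(G(p_j)-a_j)$ has gap at most $CH$. The components differ only in their linear terms. The variance is therefore at most $\sum_j\frac{n_j}n\,r\,(\frac n{rn_j})^2\le2r$, and it is zero if $r=1$.

A step with $\eta=\sum_i\theta_i$ maps $p_j$ to $p_j-\eta\nabla G(p_j)$, plus a multiple of $e$ if the batch meets group $j$. If the cost is less than $rH/2$, at least half of the groups are met at most $H-1$ times. By (P1) and (P2), their particles stay in $\Omega_H$. By (P3),
$$\|\nabla h\|^2=\frac1r\sum_j\|\nabla G(p_j)-e\|^2\ge\epsilon_0^2/2.\qquad∎$$

## C The Second Hard Instance

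**Proposition 2.** *There are universal constants $C_0,\gamma_0>0$ with the following property. Let $n\ge2b$ and $H\ge1$ be integers. Let $M$ be a multiple of $8$ with $M\min\{\sqrt n,n/b\}\ge C_0n$. Then there are $C$-smooth functions $h_1,\dots,h_n$ on $\mathbb R^{n+1}$, with $\|\nabla h_i\|\le CM$ and gap at most $CH$, such that every run with batch sizes at most $b$, weights $\|\theta_t\|_1\le\gamma_0$, and cost less than*
$$cHM\min\{\sqrt n,n/b\}$$
*has $\|\nabla h\|\ge1/2$ at all iterates.*

We choose constants in the following order: small $\lambda$ and $r_0$, then large $C_1$, then small $\lambda_1$ and $\gamma_0$, and finally large $C_0$. Put
$$\omega=\lambda_1\min\{\sqrt n,n/b\},\qquad\delta=\frac n{\omega M}.$$
By the choice of $C_0$, the number $\delta$ is as small as we wish. We have
$$\omega\le\sqrt n,\qquad\max\{1,\omega,\sqrt n\}\le\delta M,\qquad b/\delta\le\lambda_1M. \tag{4}$$
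Fix a smooth $1$-periodic function $\beta$ with $|\beta|\le1/2$ and $\beta(t)=t$ for $|t|\le1/4$.

We use the following fact twice. If $\phi_t$ is the flow of a smooth scalar vector field $X$, then
$$P(t,a)=\int_0^tg(\phi_\tau(a))\,d\tau\quad\text{satisfies}\quad\partial_tP-X(a)\,\partial_aP=g(a). \tag{5}$$
Indeed, $X(a)\partial_a\phi_\tau(a)=\partial_\tau\phi_\tau(a)$, so $X(a)\partial_aP=g(\phi_t(a))-g(a)$.

### C.1 Noise Tangent to Convex Surfaces

Write $x=(y,z)\in\mathbb R\times\mathbb R^n$, and define
$$w=\sqrt{1+\|z\|^2/M^2},\qquad q=1-w^{-2},\qquad\chi=w^{-3},\qquad u=y-\lambda M(w-1).$$
The function $u$ measures progress. It is concave, with
$$\nabla u=e_y-\frac{\lambda z}{Mw},\qquad\Lambda:=\|\nabla u\|^2=1+\lambda^2q,\qquad\nabla_z^2u\preceq-\frac{\lambda\chi}M\,\mathrm{Id}. \tag{6}$$

Apply (5) in the variable $w\in[1,\infty)$, with field $\lambda q/\Lambda$ and source $\lambda/(w\Lambda)$. The field vanishes at $1$, so its flow preserves this interval. We obtain a function $\ell(t,w)$ with
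$$\Lambda\,\partial_t\ell-\lambda q\,\partial_w\ell=\lambda/w.$$
The field and its derivatives are bounded, and the source and its derivatives are $O(\lambda/w)$. Thus, for $|t|\le1/2$, the function $\ell$ and its partial derivatives through order three are $O(\lambda/w)$. Set
$$\kappa=\exp\ell\big(\beta(u/M),w\big).$$

On the set $\mathcal Z=\{\operatorname{dist}(u/M,\mathbb Z)\le1/4\}$, the equation for $\ell$ gives $\langle\nabla\ln\kappa,\nabla u\rangle=\lambda/(Mw)$. Therefore
$$\langle\nabla(\kappa z_j),\nabla u\rangle=0\quad\text{on }\mathcal Z,\text{ for every }j. \tag{7}$$

Call a function *slow* if its value, gradient and Hessian are $O(1)$, $O(1/M)$ and $O(1/M^2)$, respectively. Sums and products of slow functions are slow. The functions $1/w$, $q$, $\chi$, $1/\Lambda$ and $\kappa$ are slow. The bounds on $\ell$ also give
$$\nabla\kappa=\frac1{Mw}\Big(\kappa_0e_y+\kappa_1\frac z{Mw}\Big),$$
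where $\kappa_0,\kappa_1$ are slow and $|\kappa-1|,|\kappa_0|,|\kappa_1|=O(\lambda)$. We take $\lambda$ small enough that these three quantities are at most $1/20$.

Let $\bar z$ be the mean of the coordinates of $z$, and define
$$\xi_i=e_i-\mathbf 1/n,\qquad\zeta_i=\frac{z_i-\bar z}{Mw},\qquad\nu_i=M\kappa\,(z_i-\bar z).$$
The $\zeta_i$ are slow, $\sum_i\zeta_i^2\le1$, and $\sum_i\zeta_i=\sum_i\nu_i=0$. Moreover,
$$\nabla\nu_i=M\kappa\xi_i+\zeta_i\big(M\kappa_0e_y+\kappa_1z/w\big). \tag{8}$$
Thus $\nu_i$ is $C$-smooth and $\|\nabla\nu_i\|\le CM$. By (7), $\nabla\nu_i\perp\nabla u$ on $\mathcal Z$.

### C.2 The Potential and the Losses

Fix a smooth function $s$ supported in $[-1,1]$, with $s(0)=0$ and $s'(0)=1$. Put $s_0=s$, $s_1=s'$ and $s_2(a)=as'(a)$. Define
$$a_j=\omega z_j,\qquad A_l=\frac1n\sum_js_l(a_j),\qquad\Psi=\delta\chi A_0,\qquad\Phi=u-\Psi.$$
The function $\Phi$ will be our potential. Write $\mathcal Dg=\langle\nabla g,\nabla\Phi\rangle$. Differentiation gives
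$$\partial_{z_j}\Psi=\frac\chi Ms'(a_j)-\frac{3\delta\chi A_0}{M^2w^2}z_j,\qquad\langle z,\nabla\Psi\rangle=\delta\chi(A_2-3qA_0). \tag{9}$$
In particular, $|\Psi|$ and $\|\nabla\Psi\|$ are $O(\delta)$. Combining (7), (8) and (9), we obtain on $\mathcal Z$
$$\mathcal D\nu_i=-\chi\kappa s'(a_i)+\chi\kappa A_1-\delta\chi\zeta_i(p_0A_0+p_2A_2), \tag{10}$$
where $p_0=-3(\kappa+q\kappa_1)/w$ and $p_2=\kappa_1/w$ are slow.

We now cancel all terms of (10) except the first on the set
$$\mathcal W=\mathcal Z\cap\{\operatorname{dist}(u,\mathbb Z)\le1/4\}\cap\{u\le H+1\}.$$
Let $\phi$ be the flow of $s'$, and let $\mu=\omega\chi/(M\Lambda)$. By (4), $\mu$ is slow and $\mu\le\delta$. Define
$$P_l(t,\mu,a)=\int_0^ts_l(\phi_{\mu\tau}(a))\,d\tau,\qquad J_l=\frac\chi\Lambda\cdot\frac1n\sum_jP_l\big(\beta(u),\mu,a_j\big).$$

**Lemma 3.** *For every slow $p$, the value, gradient and Hessian of $pJ_l$ are $O(1)$. On $\mathcal W$,*
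$$\mathcal D(pJ_l)=\chi pA_l+O(\chi/M).$$

*Proof.* For $|t|,|\mu|\le1$, the function $P_l$ has bounded derivatives and vanishes for $|a|\ge1$. When we differentiate the average, one derivative through the variables $a_j$ contributes $O(\omega/\sqrt n)$. Two such derivatives contribute a diagonal matrix of norm $O(\omega^2/n)$. By (4), this proves the first claim.

On $\mathcal W$ we have $\beta'(u)=1$. Equations (6) and (9) give
$$\mathcal Du=\Lambda+O(1/M),\qquad\mathcal Da_j=-\Lambda\mu s'(a_j)+O(|a_j|/M).$$
Also $\mathcal D\mu=O(1/M)$ and $\mathcal D(p\chi/\Lambda)=O(\chi/M)$. Only indices with $|a_j|\le1$ contribute. By (5), applied to the field $\mu s'$,
$$\mathcal D\big[P_l(\beta(u),\mu,a_j)\big]=\Lambda s_l(a_j)+O(1/M).$$
Averaging over $j$ proves the second claim. ∎

Let $Q$ be a smooth function with universally bounded first and second derivatives, such that $Q(t)=t$ for $t\le H+1$ and $Q\le H+2$ everywhere. Define
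$$B=\sqrt{1+\kappa^2\|z\|^2+2\delta\kappa^2J_2},$$
$$h=\beta(u)-Q(u)-\kappa J_1+C_1B,\qquad h_i=h+\nu_i+\delta\zeta_i(p_0J_0+p_2J_2).$$
Then $h=\frac1n\sum_ih_i$.

The function $B$ is the norm of the vector $\big(\kappa z,\sqrt{1+2\delta\kappa^2J_2}\big)$. This vector has bounded first and second derivatives, and its norm is at least $(1+\|z\|)/2$. Hence $B$ has bounded gradient and Hessian, and so does $h_i-\nu_i$. Also $h(0)=C_1$ and $h\ge-H-C$. This proves the smoothness, gradient and gap bounds of Proposition 2.

**Lemma 4.** *If $u\le H+1$, then $\|\nabla h\|\ge1/2$. On $\mathcal W$,*
$$\mathcal Dh_i=-\chi\kappa s'(a_i)+O(C_1\chi/M). \tag{11}$$

*Proof.* First let $\|z\|\le r_0$. Then $\frac1n\sum_j|a_j|\le r_0$, so
$$\frac1n\sum_js'\big(\phi_{\mu\beta(u)}(a_j)\big)=1+O(r_0+\delta).$$
It follows that $\partial_y(\kappa J_1)=\beta'(u)+O(\lambda+r_0+\delta)$. Also $\partial_yB=O(\delta)$. Hence
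$$\partial_yh=-1+O(\lambda+r_0+C_1\delta)\le-1/2.$$

Next let $\|z\|\ge r_0$. Differentiate along the vector $\big(\lambda\|z\|/(Mw),\ z/\|z\|\big)$, whose norm is at most $2$. The derivative of $u$ is zero, and that of $\kappa\|z\|$ is $1+O(\lambda)$. For small $\delta$, the derivative of $B$ is therefore at least $r_0/4$. The derivative of $h$ is at least $C_1r_0/4-O(1)$, which exceeds $1$ for large $C_1$. This proves the first claim.

For the second claim, note that $\nabla_z(\kappa^2\|z\|^2)=2\kappa(\kappa+q\kappa_1)z$. By (7) and (9),
$$\mathcal D(\kappa^2\|z\|^2)=-2\delta\chi\kappa^2A_2+O(\chi q).$$
Since $q\le\|z\|/M$, Lemma 3 gives $\mathcal D(B^2)=O(\chi(1+\|z\|)/M)$. Thus $\mathcal DB=O(\chi/M)$. The gradient of $\beta(u)-Q(u)$ vanishes on $\mathcal W$. Equation (11) now follows from (10) and Lemma 3. ∎

From here on, constants may depend on $\lambda$, $r_0$ and $C_1$, but not on $\lambda_1$, $\gamma_0$ or $C_0$.

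### C.3 The Progress of One Step

**Lemma 5.** *Let $x\in\mathcal W$ and $x^+=x-\sum_{i\in I}\theta_i\nabla h_i(x)$, where $1\le|I|\le b$ and $\|\theta\|_1\le\gamma_0$. Then*
$$\Phi(x^+)-\Phi(x)\le\frac{C|I|}{\omega M}.$$

*Proof.* Extend $\theta$ by zero outside $I$, and put $\eta=\sum_i\theta_i$. Functions without an argument are evaluated at $x$. By (8), the displacement $v=z^+-z$ is
$$v=-M\kappa\theta+v',\qquad v'=\frac{M\kappa\eta}n\mathbf 1-\tau z-g,$$
where $\tau=\kappa_1\sum_i\theta_i\zeta_i/w$ and $\|g\|\le C\|\theta\|_1$.

*The loss due to curvature.* Since $|I|\le n/2$, we have $\|\theta-\eta\mathbf 1/n\|\ge\|\theta\|/\sqrt2$. Also $\|\tau z\|\le M\|\theta\|/20$, and (4) gives $\|g\|\le C\delta M\|\theta\|$. Hence
$$M\|\theta\|/2\le\|v\|\le2M\|\theta\|.$$
In particular, $w$ changes by at most a factor of two along the step. By (6),
$$u(x^+)-u(x)\le\langle\nabla u,x^+-x\rangle-\frac\lambda{64}\chi M\|\theta\|^2. \tag{12}$$

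*The change in $\Psi$.* The vectors $v$ and $v'$ differ only on $I$, and $s$ is bounded. Therefore
$$A_0(z+v)=A_0(z+v')+O(|I|/n).$$
Let $\mathcal G$ be the set of indices $j$ for which the segment from $a_j$ to $a_j+\omega v'_j$ meets $[-1,1]$. Other indices contribute neither to $A_0(z+v')-A_0(z)$ nor to $\nabla A_0(z)$. We have
$$\omega v'_j=\kappa\eta/\delta-\tau a_j-\omega g_j.$$
For $j\in\mathcal G$, also $|a_j|\le1+|\omega v'_j|$. Since $|\tau|\le\|\theta\|_1\le1/2$, it follows that
$$|\omega v'_j|\le2\big(\kappa|\eta|/\delta+|\tau|+\omega|g_j|\big),\qquad\text{so}\qquad\frac1n\sum_{j\in\mathcal G}(\omega v'_j)^2\le\frac{C\|\theta\|_1^2}{\delta^2}.$$
Taylor's theorem and the Cauchy–Schwarz inequality now give
$$A_0(z+v)-A_0(z)=\langle\nabla A_0,v'\rangle+O\Big(\frac{|I|}n+\frac{\|\theta\|_1^2}{\delta^2}\Big),\qquad|A_0(z+v)-A_0(z)|\le C\Big(\frac{|I|}n+\frac{\|\theta\|_1}\delta\Big).$$
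The change in $\chi$ equals $\langle\nabla\chi,v\rangle+O(\chi\|\theta\|^2)$, and its size is $O(\chi\|\theta\|)$. Put
$$\mathcal E=\frac{\delta|I|}n+\frac{\|\theta\|_1^2}\delta.$$
Multiplying the expansions of $\chi$ and $A_0$, and substituting $v'=v+M\kappa\theta$, yields
$$\Psi(x^+)-\Psi(x)=\langle\nabla\Psi,x^+-x\rangle+\chi\kappa\sum_i\theta_is'(a_i)+O(\chi\mathcal E). \tag{13}$$

*Cancellation.* By (11),
$$\langle\nabla\Phi,x^+-x\rangle=\chi\kappa\sum_i\theta_is'(a_i)+O(\chi\|\theta\|_1/M).$$
Here $\|\theta\|_1/M\le\|\theta\|_1^2/\delta+\delta/M^2\le\mathcal E$, because $M^2\ge n$. Subtracting (13) from (12), the first-order terms cancel, and
$$\Phi(x^+)-\Phi(x)\le\chi\Big(-\frac\lambda{64}M\|\theta\|^2+C\frac{\|\theta\|_1^2}\delta+C\frac{\delta|I|}n\Big).$$
By (4), $\|\theta\|_1^2/\delta\le b\|\theta\|^2/\delta\le\lambda_1M\|\theta\|^2$. For small $\lambda_1$, the first term absorbs the second. Since $\chi\le1$ and $\delta/n=1/(\omega M)$, the lemma follows. ∎

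### C.4 Proof of Proposition 2

We may assume $|\Psi|\le1/32$. Consider a run that reaches a point with $\|\nabla h\|<1/2$. By Lemma 4, it takes $\Phi$ from $0$ to more than $H+1/8$.

Let $m\in\{1,\dots,H\}$ have residue modulo $M$ in $\{1,\dots,M/8\}$. There are at least $H/8$ such integers. Let $t_1$ be the first time at which $\Phi\ge m+1/8$. Let $t_0$ be the last earlier time at which $\Phi\le m-1/8$.

Any step changes $u$ by at most $C\gamma_0M\le M/16$. Since $\Phi(x_{t_0+1})>m-1/8$, we get
$$m-1/4-M/16\le u(x_{t_0})\le m.$$
Thus $x_{t_0}\in\mathcal Z$. At this point $\nabla\nu_i\perp\nabla u$, and $\nabla(h_i-\nu_i)$ is bounded. By concavity, the step raises $u$ by at most $C\gamma_0\le1/16$. Therefore $\Phi(x_{t_0+1})\le m$.

For $t_0<t<t_1$ we have $|\Phi(x_t)-m|<1/8$, so $x_t\in\mathcal W$. These steps raise $\Phi$ by at least $1/8$ in total. By Lemma 5, they cost at least $c\,\omega M$. The time intervals for different $m$ are disjoint, so the total cost is at least $cH\omega M$. ∎

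## D Proofs of Theorems 2 and 3 and Corollary 1

### D.1 Rescaling

Suppose that a normalized instance has $C$-smooth components, gap at most $CH$ and variance at most $V$. Suppose also that every run with $\|\theta_t\|_1\le\gamma_0$ and cost below some bound has $\|\nabla h\|\ge c_0$ throughout. Define
$$f_i(x)=\frac{A^2}\ell\,h_i\Big(\frac{\ell x}A\Big),\qquad A=\frac{2\epsilon}{c_0},\qquad\ell=L\min\{1/C,\gamma_0\}.$$
Each $f_i$ is $L$-smooth, and gradients are multiplby $A$. A run (1) on $f$ corresponds to a run on $h$ with weights $\ell\theta_t$, whose $\ell_1$ norm is at most $\gamma_0$. Below the same cost bound, it therefore has $\|\nabla f\|\ge2\epsilon$ throughout.

Assumptions 2 and 3 hold when $V\le c\sigma^2/\epsilon^2$ and $H=\lfloor cK\rfloor$, for small $c$. Unused coordinates can be added freely.

### D.2 Proof of Theorem 2

The upper bounds were proved in Appendix A. Apply Proposition 1(a) with
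$$r=\max\big\{1,\lfloor\min\{k/2,\ c\sigma^2/\epsilon^2\}\rfloor\big\}.$$
After rescaling, this gives, for every $b$,
$$N^*\ge cK\min\{S^2,k\}. \tag{14}$$
This settles the case $b>k$.

Now let $b<k/2$, and put $W=S\min\{\sqrt k,k/b\}$. The minimum in Theorem 2 is at most $\min\{S^2,k+W\}$. Fix a sufficiently large constant $C'$. If $W\le C'k$, then (14) suffices.

If $W>C'k$, then $S=\sigma/\epsilon>C'$. Apply Proposition 2 with $k-1\ge2b$ components and $M=8\lfloor cS\rfloor$. Its hypothesis holds by the choice of $C'$, and its dimension is $k\le d$.

To obtain exactly $n$ components, repeat each function $\lfloor n/(k-1)\rfloor$ times and fill the remaining places with the zero function. This multiplies the average by a factor in $[1/2,1]$, and the variance remains at most $CM^2$. After merging copies and dropping zero functions, a run on the new instance becomes a run on the old one. Its cost, batch sizes and weight norms do not increase. Rescaling gives
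$$N^*\ge cKW\ge\tfrac c2K(k+W).\qquad∎$$

### D.3 Proof of Theorem 3

Gradient descent and SGD give the upper bound. For the lower bound, apply Proposition 1(b) with $r=\max\{1,\lfloor\min\{n,c\sigma^2/\epsilon^2\}\rfloor\}$ and rescale. The dimension used is $r(H+1)\le K\min\{n,S^2\}\le d$. ∎

### D.4 Proof of Corollary 1

Take the hard instance of Theorem 2 in dimension $n$, and place it in the first $n$ coordinates of $\mathbb R^d$. Let $N$ be the cost below which all its runs have $\|\nabla f\|\ge2\epsilon$. This number does not depend on $d$.

Let $P$ be the orthogonal projection onto these coordinates, and let $P_U$ be the orthogonal projection onto $U$. Rotational invariance gives
$$\mathbb E\|PP_U\|_F^2=n\dim(U)/d\to0.$$
Hence $\tau=D\|PP_U\|$ tends to zero in probability. Every allowed correction satisfies $\|Pw_t\|\le\tau$.

Given a corrected run $x_t$ of cost less than $N$, let $x'_t$ be the run (1) with the same batches and weights. Since $L\|\theta_t\|_1\le1$,
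$$\|P(x_{t+1}-x'_{t+1})\|\le2\|P(x_t-x'_t)\|+\tau.$$
There are fewer than $N$ steps, so $\|\nabla f(x_t)\|\ge2\epsilon-L2^N\tau$ at every iterate. With probability tending to one, this exceeds $\epsilon$ for all such runs simultaneously. ∎
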